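\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\te}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vb}{\vec{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\tnh}{th}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp bounds on the second derivative of the Parisi formula.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talagrand and Panchenko showed that the Parisi formula for Ising mixed $p$-spin models is differentiable. We determine how large its second derivative can be. For every finite mixture, external field and temperature, the specific heat is at most $2\log 2$ wherever it is defined. Its supremum over mixtures of degree at most $p$ is $2\log2-(1+o(1))2^{-p}\sqrt{\pi/(p\log 2)}$ as $p\to\infty$. The best Lipschitz constant of the derivative in the coefficient $\beta_p$ tends to $2$ as $p\to\infty$, which is twice its value for a pure model without field. The bound $2\log2$ also holds in finite volume for Ising spins with arbitrary independent centered Gaussian couplings and no deterministic field.
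\end{abstract}

\section{Introduction and main results.}

For $\sigma\in\Sigma_N=\{-1,+1\}^N$, let
\[
H_N(\sigma)=\sum_{p\geq1}\frac{\beta_p}{N^{(p-1)/2}}
\sum_{1\leq i_1,\ldots,i_p\leq N}g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}
\]
be a mixed $p$-spin Hamiltonian, with independent standard Gaussian couplings and finitely many $\beta_p\neq0$. Its covariance is $N\xi(N^{-1}\sigma^1\cdot\sigma^2)$, where $\xi(x)=\sum_p\beta_p^2x^p$. We normalize the free energy in an external field $h\in\mathbb{R}$ as
\[
F_N(\vb,h)=\frac1N\,\e\log 2^{-N}\sum_\sigma\exp\Bigl(H_N(\sigma)+h\sum_{i\leq N}\sigma_i\Bigr).
\]
Its limit $\PP(\vb,h)$ is given by the formula of Parisi \cite{Parisi}, proved by Guerra \cite{Guerra} and Talagrand \cite{TP} for even mixtures and by Panchenko \cite{Pmixed} in general. In particular, $\PP$ is convex.

Talagrand \cite{TM} proved that $\PP$ is differentiable in each $\beta_p$, and Panchenko \cite{Pdiff} gave a short proof based on measures with finitely many atoms. That proof uses a bound on the second derivative of the Parisi functional, so it also shows that the derivative of $\PP$ is locally Lipschitz, with a constant depending on the model. We will prove Lipschitz bounds that do not depend on the model, and construct examples showing that they are asymptotically optimal.

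We first write the Parisi formula in a convenient form. Let
\[
\theta(q)=q\xi'(q)-\xi(q),\qquad V(q)=\xi(1)-\xi'(q)+\theta(q).
\]
Both functions are nonnegative on $[0,1]$. Let $m$ be the distribution with mass $m_l-m_{l-1}$ at $q_l$, where
\[
0\leq q_1\leq\ldots\leq q_k\leq1,\qquad 0=m_0\leq m_1\leq\ldots\leq m_k=1.
\]
Put $v_0=0$ and $v_l=\xi'(q_l)$ for $l\geq1$. Take independent centered Gaussian variables $z_0,\ldots,z_{k-1}$ with $\e z_l^2=v_{l+1}-v_l$, and let $Y_l=h+z_0+\ldots+z_l$ and $Y=Y_{k-1}$. For a function $X$ of $Y$ of at most linear growth, set
\begin{equation}\label{rec}
X_{k-1}=X,\qquad X_{l-1}=\frac1{m_l}\log\e_l\exp m_lX_l\quad(1\leq l<k),\qquad T(X)=\e X_0.
\end{equation}
Here $\e_l$ integrates $z_l$, and $X_{l-1}=\e_lX_l$ if $m_l=0$. With its last level integrated out, the Parisi functional is
\begin{align}
\PP(m,\vb,h)&=T(\log\ch Y)-\frac12\sum_{1\leq l<k}m_l\bigl(\theta(q_{l+1})-\theta(q_l)\bigr)+\frac12V(q_k)\label{P1}\\
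&=T(\log\ch Y)-\frac{v_k}2+\frac{\xi(1)}2+\frac12\int\theta\,dm.\label{P2}
\end{align}
Let $\PP_k(\vb,h)$ be its minimum over distributions with at most $k$ atoms. By compactness, the minimum is attained and is continuous in $(\vb,h)$. The Parisi formula says that $\PP_k\downarrow\PP$.

Changing the temperature multiplies the whole Hamiltonian, including the field, by a factor $t>0$. Accordingly, define
\[
P(t)=\PP(t\vb,th),\qquad D(t)=tP'(t)-P(t),\qquad C(t)=t^2P''(t).
\]
Then $\log2-D(t)$ is the entropy per spin and $C(t)$ is the specific heat. Let
\[
\delta_p=2^{-p}\sqrt{\frac{\pi}{p\log2}}.
\]

\begin{theorem}\label{Th1}
For all $\vb$ and $h$, the function $P(t)/t$ is concave and $P'$ is locally Lipschitz on $(0,\infty)$. Wherever $P''(t)$ exists,
\begin{equation}\label{main}
0\leq C(t)\leq2D(t)\leq2\log2.
\end{equation}
If $C_p$ is the supremum of $C(t)$ over all such $t$, all $h$ and all $\xi$ of degree at most $p$, then
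\begin{equation}\label{Cp}
C_p=2\log2-(1+o(1))\,\delta_p\quad\mbox{as }p\to\infty.
\end{equation}
\end{theorem}

The closest earlier result is due to Auffinger and Chen \cite{ACL}, who proved that $P$ is concave in $t^2$ when there is no field. This amounts to $C(t)\leq tP'(t)$, a bound that diverges at low temperature. Inequality (\ref{main}) is stronger at every temperature. Indeed, $P(t)/t$ is concave and tends to zero as $t\to0$, so $tP'\leq2P$, that is, $2D\leq tP'$.

The number $2\log2$ is the specific heat of Derrida's random energy model \cite{Derrida} just before it freezes. The lower bound in (\ref{Cp}) comes from the pure $p$-spin model, whose critical temperature for large $p$ was expanded by Gardner \cite{Gardner} using replicas and estimated rigorously by Talagrand \cite{Tp}. The main content of (\ref{Cp}) is that no mixture and no field can do better, even at the scale of the exponentially small correction.

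Next, let us vary one coefficient with $h$ fixed, as in \cite{Pdiff}. Let $K_p$ be the smallest constant such that $\PP(\vb,h)-K_p\beta_p^2/2$ is concave in $\beta_p>0$ for all values of the other parameters. Since $\PP$ is convex, $K_p$ is the best Lipschitz constant of $\partial\PP/\partial\beta_p$ in $\beta_p$.

\begin{theorem}\label{Th2}
We have $K_p\leq 2p/(p-1)$ for all $p\geq2$, and $\lim_{p\to\infty}K_p=2$.
\end{theorem}

For the pure $p$-spin model with $h=0$, the result of \cite{ACL} gives $\partial^2\PP/\partial\beta_p^2\leq1$, with equality at high temperature. Our example for Theorem \ref{Th2} is a pure model in a field of order $\log p$, so the field alone doubles the constant.

Finally, without a deterministic field, (\ref{main}) needs neither the thermodynamic limit nor the mean field structure.

\begin{theorem}\label{Th3}
Let $H(\sigma)=\sum_{A\subseteq\{1,\ldots,N\}}c_Ag_A\prod_{i\in A}\sigma_i$, where $c_A\in\mathbb{R}$ are arbitrary and $g_A$ are independent standard Gaussian variables. Let $G$ be the Gibbs measure proportional to $e^H$, with average $\la\cdot\ra$ and Shannon entropy $\mathcal{S}$. Then
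\[
\e\bigl\la(H-\la H\ra)^2\bigr\ra+\Var\mathcal{S}\leq2\bigl(N\log2-\e\mathcal{S}\bigr).
\]
In particular, $N^{-1}\e\la(H-\la H\ra)^2\ra\leq2\log2$, and no smaller constant works for all $N$ and $(c_A)$.
\end{theorem}

This covers the Gaussian Edwards--Anderson model on any finite graph. It is a short consequence of gauge symmetry and a convexity theorem of Chen \cite{Cconv}. The log-concavity of a Gibbs weight in the disorder, on which it rests, has been combined with symmetry to bound variances before, through the Brascamp--Lieb inequality; see, for example, \cite{BM}.

We prove the upper bounds now and leave the examples to the next section. Following \cite{Pdiff}, we work only with discrete measures. The difference is that the measure will move together with the parameter. For Theorem \ref{Th1} we keep $tm_l$ fixed for $l<k$, a scaling familiar from low temperature analysis \cite{ACZ}.

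Let us record how $T$ is differentiated. Put $W_l=\exp m_l(X_l-X_{l-1})$, so that $\e_lW_l=1$, and let $\te$ be the expectation with density $W_1\cdots W_{k-1}$. Suppose that $X$ depends smoothly on a parameter, with derivatives of at most linear growth in $Y$. Then (\ref{rec}) gives
\[
\dot X_{l-1}=\e_lW_l\dot X_l,\qquad
\ddot X_{l-1}=\e_lW_l\bigl(\ddot X_l+m_l(\dot X_l-\dot X_{l-1})^2\bigr).
\]
Thus $(\dot X_l)$ is a martingale under $\te$. Its increments are orthogonal and $0\leq m_l\leq1$, so
\begin{equation}\label{derT}
T(X)'=\te\dot X,\qquad \te\ddot X\leq T(X)''\leq\te\ddot X+\widetilde{\Var}\,\dot X.
\end{equation}
We will also use the function
\[
I(y)=y\tnh y-\log\ch y,\qquad I'(y)=y\ch^{-2}y.
\]
It is even and increases from $0$ to $\log2$ on $[0,\infty)$. One spin in the field $y$ has entropy $\log2-I(y)$.

\begin{lemma}\label{Lem1}
Given $m$ as above, define for $t>0$
\[
u(t)=T\bigl(t^{-1}\log\ch tY\bigr)-\frac12\sum_{1\leq l<k}m_l\bigl(\theta(q_{l+1})-\theta(q_l)\bigr)+\frac t2V(q_k).
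\]
Then $u(1)=\PP(m,\vb,h)$, and $\PP_k(t\vb,th)\leq tu(t)$ for $t\geq m_{k-1}$. With $\te$ corresponding to $X=\log\ch Y$,
\begin{align}
u'(1)&=\te I(Y)+\tfrac12V(q_k),\label{u1}\\
u''(1)&\leq\te\bigl(YI'(Y)-2I(Y)\bigr)+\widetilde{\Var}\,I(Y)\leq-\bigl(\te I(Y)\bigr)^2.\label{u2}
\end{align}
Moreover, for an absolute constant $\kappa>0$,
\begin{equation}\label{u3}
\te I(Y)\geq\kappa\min\bigl(1,\max(h^2,\xi(1)-2u'(1))\bigr).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
For $t\geq m_{k-1}$, let $m^t$ be obtained from $m$ by replacing $m_l$ with $m_l/t$ for $l<k$. In the model $(t\vb,th)$, the quantities $Y,\theta,V$ become $tY,t^2\theta,t^2V$. Dividing the recursion for $m^t$ by $t$ gives the recursion for $m$, started from $t^{-1}\log\ch tY$. Hence $\PP(m^t,t\vb,th)=tu(t)$ by (\ref{P1}), which proves the first two claims.

At $t=1$, the first two derivatives of $t^{-1}\log\ch ty$ are $I(y)$ and $yI'(y)-2I(y)$. So (\ref{derT}) gives (\ref{u1}) and the first inequality in (\ref{u2}). For $y\geq0$,
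\[
\bigl(2I(y)-yI'(y)\bigr)'=2y\tnh y\;I'(y)\geq2I(y)I'(y).
\]
Integrating and using evenness, we get $2I(y)-yI'(y)\geq I(y)^2$ for all $y$. This proves the second inequality in (\ref{u2}).

For (\ref{u3}) we use a correlation argument of the kind found in \cite{Pq,ACL}. Call a function radial if it is even and nondecreasing on $[0,\infty)$. By induction and H\"older's inequality, $X_l$ is an even convex function of $Y_l$, and hence radial. If $\varphi$ is bounded and radial then, given $Y_{l-1}$, both $W_l$ and $\varphi(Y_l)$ are nondecreasing in $|Y_l|$. Chebyshev's association inequality gives
\[
\e_lW_l\varphi(Y_l)\geq\e_l\varphi(Y_l).
\]
The right side is again a radial function of $Y_{l-1}$, since the Gaussian measure of an interval of fixed length decreases as its center moves away from zero. Iterating, we obtain $\te I(Y)\geq\e I(Y)$.

Now $I(y)$ is at least a constant multiple of $\min(1,y^2)$. Since $\e Y^4\leq3(\e Y^2)^2$, the Paley--Zygmund inequality shows that $Y^2\geq\e Y^2/2$ with probability at least $1/12$. Therefore, $\e I(Y)\geq\kappa\min(1,h^2+v_k)$. Finally, $\theta\geq0$ and (\ref{u1}) imply
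\[
v_k\geq\xi(1)-V(q_k)\geq\xi(1)-2u'(1),
\]
and (\ref{u3}) follows.
\qed

The neighborhood of $t=1$ on which $u$ gives an upper bound may shrink as $k$ grows. The following standard stability argument for viscosity inequalities (see \cite{CIL}) shows that this does not matter.

\begin{lemma}\label{Lem2}
Let $f_k$ and $f$ be continuous on $(0,\infty)$ with $f_k\downarrow f$, and let $\Psi$ be continuous on $(0,\infty)\times\mathbb{R}$. Suppose that for every $k$ and $s$ there is a $C^2$ function $u\geq f_k$ near $s$ such that
\[
u(s)=f_k(s),\qquad u''(s)\leq\Psi(s,u'(s)).
\]
Then $f''(s)\leq\Psi(s,f'(s))$ wherever $f$ is twice differentiable. If $\Psi\leq K$ for a constant $K$, then $f(t)-Kt^2/2$ is concave.
\end{lemma}

\noindent\textbf{Proof.}
We claim that if $\varphi\in C^2$ and $f-\varphi$ has a local minimum at $s$, then $\varphi''(s)\leq\Psi(s,\varphi'(s))$. Subtracting $(t-s)^4$ from $\varphi$, we can assume that the minimum is strict. By Dini's theorem, $f_k\to f$ locally uniformly, so $f_k-\varphi$ has local minima at points $s_k\to s$. If $u$ corresponds to $k$ and $s_k$, then $u-\varphi$ also has a local minimum at $s_k$. Hence
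\[
\varphi''(s_k)\leq u''(s_k)\leq\Psi(s_k,\varphi'(s_k)),
\]
and the claim follows.

For the first assertion, let $\varphi$ be the second order Taylor polynomial of $f$ at $s$ minus $\eps(t-s)^2$, and let $\eps\downarrow0$. If the second assertion fails, then for small $\eps>0$ the function $f(t)-(K+\eps)t^2/2$ goes strictly below one of its chords. Subtracting this chord produces an interior local minimum, and the claim gives $K+\eps\leq K$, a contradiction.
\qed

To obtain the correction in (\ref{Cp}) we need a sharp lower bound on the entropy. For a standard Gaussian variable $z$, let
\begin{gather*}
\psi(y)=(\log2-I(y))\ch y=\tfrac12e^y\log(1+e^{-2y})+\tfrac12e^{-y}\log(1+e^{2y}),\\
S(v)=e^{-v/2}\,\e\psi(\sqrt v z).
\end{gather*}
Each of the two terms in $\psi$ has logarithmic derivative in $[-1,1]$, so $\psi(y+h)\geq e^{-|h|}\psi(y)$. The function $\psi$ is even and, for $y\geq0$,
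\[
\psi'(y)=\sh y\,\log(1+e^{-2y})-ye^{-y}\leq e^{-y}\Bigl(\frac{1-e^{-2y}}2-y\Bigr)\leq0.
\]
In particular, $S$ is strictly decreasing. Since $\int\psi(y)\,dy=\int_0^\infty\log(1+x^{-2})\,dx=\pi$, dominated convergence gives $S(v)\sim e^{-v/2}\sqrt{\pi/(2v)}$ as $v\to\infty$. Consequently,
\begin{equation}\label{Sasymp}
2S\bigl(2p\log2+o(1)\bigr)=(1+o(1))\,\delta_p.
\end{equation}

\begin{lemma}\label{Lem3}
If $P$ is differentiable at $1$, then $\log2-D(1)\geq e^{-2|h|}S(\xi'(1))$.
\end{lemma}

\noindent\textbf{Proof.}
By convexity, the derivative of $F_N(t\vb,th)$ at $t=1$ converges to $P'(1)$. Therefore, the expected entropy per spin $s_N$ of the Gibbs measure converges to $\log2-D(1)$. By the chain rule for entropy and the symmetry between sites, $s_N$ is at least the expected conditional entropy of $\sigma_N$ given $\rho=(\sigma_1,\ldots,\sigma_{N-1})$.

Write $H_N(\sigma)=H'(\rho)+\sigma_Ny(\rho)$, where $y$ collects the terms in which the index $N$ occurs an odd number of times. The processes $H'$ and $y$ are independent and, for every $\rho$,
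\[
\e y(\rho)^2=w_N:=\frac N2\bigl(\xi(1)-\xi(1-2/N)\bigr)\to\xi'(1).
\]
If $\la\cdot\ra'$ is the Gibbs average for $H'(\rho)+h\sum_{i<N}\sigma_i$, we get
\[
s_N\geq\e\frac{\la\psi(y+h)\ra'}{\la\ch(y+h)\ra'}\geq e^{-2|h|}\,\e\frac{\la\psi(y)\ra'}{\la\ch y\ra'}.
\]
Condition on $H'$, fix $\rho$, and put $a=y(\rho)$. By Gaussian regression, $\gamma(a)=\e(\la\ch y\ra'\mid a)$ is a positive combination of functions of the form $\ch(ra)$. Hence both $\psi(a)$ and $1/\gamma(a)$ are nonincreasing in $|a|$. By the inequalities of Jensen and Chebyshev,
\[
\e\frac{\psi(a)}{\la\ch y\ra'}\geq\e\frac{\psi(a)}{\gamma(a)}\geq\frac{\e\psi(a)}{\e\gamma(a)}=S(w_N).
\]
It remains to average over $\rho$ and $H'$ and to let $N\to\infty$.
\qed

\noindent\textbf{Proof of the upper bounds in Theorem \ref{Th1}.}
Let $f(t)=P(t)/t$ and $f_k(t)=\PP_k(t\vb,th)/t$. Given $s>0$, take a minimizer for $\PP_k(s\vb,sh)$ and list only its distinct atoms of positive mass, so that all $m_l$ except the last one are less than $1$. Let $u$ be the function of Lemma \ref{Lem1} for this measure and the model $(s\vb,sh)$. Then $s^{-1}u(t/s)\geq f_k(t)$ near $t=s$, with equality at $s$. By (\ref{u2}) and (\ref{u3}), Lemma \ref{Lem2} applies with
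\[
\Psi(s,x)=-\kappa^2s^{-3}\min\bigl(1,s^2\max(h^2,\xi(1)-2x)\bigr)^2\leq0.
\]
Thus $f$ is concave. Since $P$ is convex, $0\leq P''\leq2f'$ in the sense of distributions, so $P'$ exists and is locally Lipschitz. We have $t^2f'=D$ and $t^3f''=C-2D$. Therefore, wherever $P''$ exists,
\begin{equation}\label{stab}
2D(t)-C(t)\geq\kappa^2\min\bigl(1,\max(t^2h^2,t^2\xi(1)-2D(t))\bigr)^2.
\end{equation}
Lemma \ref{Lem3}, applied to $(t\vb,th)$, gives $D(t)\leq\log2$. This proves (\ref{main}).

Now let $\xi$ have degree at most $p$. By rescaling, it is enough to bound $C(1)$, and we can assume that $C(1)\geq2\log2-\delta_p$. The left side of (\ref{stab}) at $t=1$ is then at most $\delta_p$. So, for large $p$,
\[
h^2\leq\kappa^{-1}\sqrt{\delta_p},\qquad \xi(1)\leq2\log2+\kappa^{-1}\sqrt{\delta_p}.
\]
It follows that $h=o(1)$ and $\xi'(1)\leq p\,\xi(1)\leq2p\log2+o(1)$, uniformly over these models. By Lemma \ref{Lem3} and (\ref{Sasymp}),
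\[
2\log2-C(1)\geq2\bigl(\log2-D(1)\bigr)\geq(1-o(1))\,\delta_p,
\]
which is the upper bound in (\ref{Cp}).
\qed

For Theorem \ref{Th2} we move the atoms instead of their masses, keeping all $v_l$ fixed. These are the variables of the Hopf--Lax form of the Parisi formula in \cite{Mourrat}.

\medskip
\noindent\textbf{Proof of the upper bound in Theorem \ref{Th2}.}
Let $\beta=\beta_p>0$. Take a minimizer among distributions with a bounded number of atoms, and let $q_1<\ldots<q_k$ be its atoms of positive mass. Gaussian integration by parts in (\ref{P1}) gives
\[
\frac{\partial\PP(m,\vb,h)}{\partial q_k}=\frac12(1-m_{k-1})\,\xi''(q_k)\bigl(q_k-\te\tnh^2Y\bigr).
\]
This is positive if $q_k=1$, so minimality forces $q_k<1$.

As $\beta$ varies slightly, we can therefore move each atom inside $[0,1)$ so that $\xi'(q_l)$ stays constant. An atom at zero does not move, because $p\geq2$. For an atom $q>0$, the implicit function theorem gives
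\[
\frac{dq}{d\beta}=-\frac{2p\beta q^{p-1}}{\xi''(q)},\qquad \frac{d}{d\beta}\theta(q)=-2\beta q^p.
\]
Along this path, the first two terms of (\ref{P2}) are constant. Since $\xi''(q)\geq p(p-1)\beta^2q^{p-2}$, the second derivative of the functional along the path is
\[
1+\int_{q>0}\Bigl(\frac{2p^2\beta^2q^{2p-2}}{\xi''(q)}-q^p\Bigr)dm(q)
\leq1+\frac{p+1}{p-1}\int q^p\,dm(q)\leq\frac{2p}{p-1}.
\]
Now apply Lemma \ref{Lem2} to $\PP_k\downarrow\PP$ as functions of $\beta$, with $\Psi=2p/(p-1)$.
\qed

\noindent\textbf{Proof of the inequality in Theorem \ref{Th3}.}
Theorem 1 in \cite{Cconv} states that $\lambda^{-1}\log\e e^{\lambda F}$ is convex in $\lambda\in\mathbb{R}$ if $F$ is a convex function of a standard Gaussian vector and $\e e^{\lambda F}<\infty$ for all $\lambda>0$. Let $J(\sigma)=\log(2^NG(\sigma))$ and $J_0=J(1,\ldots,1)$. Since $J_0$ is concave and Lipschitz in $(g_A)$, we can take $F=-J_0$. This shows that $\Lambda(n)/n$ is concave for $n>0$, where $\Lambda(n)=\log\e e^{nJ_0}$.

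The change of variables $g_A\to g_A\prod_{i\in A}\sigma_i$ shows that each $J(\sigma)$ has the law of $J_0$. Hence $\Lambda(n)=\log\e\la e^{(n-1)J}\ra$. Since $J-H$ does not depend on $\sigma$ and $\la J\ra=N\log2-\mathcal{S}$, we find
\[
\Lambda(1)=0,\quad \Lambda'(1)=N\log2-\e\mathcal{S},\quad
\Lambda''(1)=\e\bigl\la(H-\la H\ra)^2\bigr\ra+\Var\mathcal{S}.
\]
Concavity of $\Lambda(n)/n$ at $n=1$ says precisely that $\Lambda''(1)\leq2\Lambda'(1)$.
\qed

\section{Optimality of the constants.}

Both examples in this section are pure models, $\xi(x)=bx^p$ with $p\geq3$. For $q\in[0,1]$ we write $w=q^{p-1}$ and $v=\xi'(q)=bpw$. Since $(p-1)(1-q)\leq-\log w$,
\begin{equation}\label{Vpure}
V(q)=b\bigl(1-w-(p-1)(1-q)w\bigr)\geq b(1-w+w\log w)\geq\frac b2(1-w)^2.
\end{equation}
For fixed $w$, the ratio $V(q)/b$ converges to $1-w+w\log w$ as $p\to\infty$.

\medskip
\noindent\textbf{Example 1} ($h=0$, $b$ close to $2\log2$).
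Let us first decide when $\PP$ equals $b/2$, the value of the functional at the point mass at zero. On the distribution with masses $\mu$ at $0$ and $1-\mu$ at $q$, the functional equals
\[
\frac1\mu\log\e\ch^\mu(\sqrt vz)-\frac\mu2\theta(q)+\frac12V(q).
\]
At $\mu=1$, the expectation $\te$ has density $e^{-v/2}\ch Y$, where $Y=\sqrt vz$. Thus $\te Y\tnh Y=v$ and $\te I(Y)=\log2-S(v)$, and the derivative in $\mu$ at $\mu=1$ is
\begin{equation}\label{Gamma}
\Gamma(q)=\frac{v-\theta(q)}2-\log2+S(v)=\frac{b-V(q)}2-\log2+S(v).
\end{equation}
By the theorem of Auffinger and Chen \cite{ACU}, the Parisi functional is convex in $m$. On a fixed finite set of atoms it is smooth in the masses, so its directional derivatives are linear. Therefore,
\begin{equation}\label{crit}
\PP=b/2\quad\Longleftrightarrow\quad\Gamma(q)\leq0\ \mbox{ for all }q\in[0,1].
\end{equation}
An equivalent criterion appears in \cite{Ctensor}. Since $P(t)/t$ is concave, vanishes at zero and is at most $bt/2$, the values of $b$ for which (\ref{crit}) holds form an interval $[0,b_p]$. Taking $q=1$ shows that $b_p<2\log2$.

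The function $S$ is smooth and bounded on $[0,\infty)$, with $S(0)=\log2$ and $S'(0)=-1/2$. Hence $S(v)\leq\log2-v/2+Lv^2$ for an absolute constant $L$. As $\theta(q)=(p-1)qv/p\geq2qv/3$,
\begin{equation}\label{small}
\Gamma(q)\leq v(Lv-q/3).
\end{equation}
In particular, $b_p>0$. We claim that, for large $p$ and all $b\in[1,2]$,
\begin{equation}\label{neg}
\Gamma(q)<0\quad\mbox{if }\ 0<v\leq\sqrt p.
\end{equation}
If $v\leq1$, then $q=(v/bp)^{1/(p-1)}\geq\sqrt v/3$. So (\ref{small}) proves the claim for $v\leq v_*$, where $v_*>0$ is an absolute constant. If $v_*\leq v\leq\sqrt p$, then $w\leq p^{-1/2}$, and (\ref{Vpure}) gives $b-V(q)\leq bw(1-\log w)=o(1)$. Then $\Gamma(q)\leq S(v_*)-\log2+o(1)<0$, which proves (\ref{neg}).

Now fix $\eps>0$ and take $b=2\log2-(1+\eps)\delta_p$, so that
\[
2\Gamma(q)=2S(v)-V(q)-(1+\eps)\delta_p.
\]
If $v\geq\sqrt p$ and $w\leq1-p^{-2}$, then $S(v)\leq e^{-\sqrt p/2}$, while $V(q)\geq p^{-4}/2$ by (\ref{Vpure}). If $w\geq1-p^{-2}$, then $v=2p\log2+o(1)$ and (\ref{Sasymp}) applies. In both cases $\Gamma(q)<0$ for large $p$. Together with (\ref{neg}) and (\ref{crit}), this shows that
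\[
b_p\geq2\log2-(1+o(1))\,\delta_p.
\]

For $b=b_p$ and $t<1$, we have $P(t)=b_pt^2/2$ and $C(t)=b_pt^2$. Thus $C_p\geq b_p$, which completes the proof of Theorem \ref{Th1}. After equal monomials are grouped, $tH_N$ has the form considered in Theorem \ref{Th3}. Any universal bound on the specific heat in that theorem would bound $t^2\partial_t^2F_N(t\vb,0)$, and would pass to the limit in the sense of distributions. So it is at least $b_p$ for every $p$, which completes the proof of Theorem \ref{Th3}.

The same example exhibits the jump of the specific heat predicted in \cite{Gardner}, and so rules out twice differentiability. Fix any $p\geq3$. For every $b\in(b_p,2]$ there is a point where $\Gamma>0$, and by (\ref{small}) these points stay away from zero. Letting $b\downarrow b_p$, we find $q_*>0$ such that $\Gamma(q_*)=0$ at $b=b_p$. Apply Lemma \ref{Lem1} at $b=b_p$ with $k=2$, $q_1=0$, $q_2=q_*$ and $m_1=1$. By (\ref{u1}) and (\ref{Gamma}), $u(1)=u'(1)=b_p/2$, and we have $P(t)\leq tu(t)$ for $t\geq1$. Hence the quotient
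\[
Q(t)=\frac{2\bigl(P(t)-P(1)-P'(1)(t-1)\bigr)}{(t-1)^2}
\]
equals $b_p$ for $t<1$, whereas by (\ref{u2})
\[
\limsup_{t\downarrow1}Q(t)\leq b_p+u''(1)<b_p.
\]
For large $p$, (\ref{neg}) shows that $v=\xi'(q_*)>\sqrt p$. Under $\te$, the variable $|Y|$ has the law of $|v+\sqrt vz|$ and tends to infinity in probability. The first bound in (\ref{u2}) then gives $u''(1)\leq-2\log2+o(1)$. Thus, as $p\to\infty$, the quotient $Q$ drops from $2\log2-o(1)$ to $o(1)$ at a single temperature, across the whole range allowed by (\ref{main}).
\qed

\noindent\textbf{Example 2} ($h$ of order $\log p$, $b$ of order $1/p$).
Fix $a,\lambda>0$ and let
\[
\beta_p=\frac a{\sqrt p},\qquad e^{-2h}=\frac\lambda{4p},\qquad R_p(a)=p\bigl(\PP(\vb,h)-h+\log2\bigr).
\]
Now $v=\xi'(q)$ ranges over $[0,a^2]$. We will show that
\begin{equation}\label{limit}
\lim_{p\to\infty}R_p(a)=R(a):=\min_{0\leq v\leq a^2}r(a,v),
\end{equation}
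where
\[
r(a,v)=\frac12\Bigl(a^2-v+v\log\frac v{a^2}\Bigr)+\frac\lambda4e^{2v}.
\]
Write $\log\ch y=y-\log2+\ell(y)$ with $\ell(y)=\log(1+e^{-2y})$, and note that
\[
e^{-2y}-e^{-4y}\leq\ell(y)\leq e^{-2y}.
\]
The point mass at $q$ gives $R_p(a)\leq pV(q)/2+\lambda e^{2v}/4$. For fixed $v$, this tends to $r(a,v)$, which proves the upper bound in (\ref{limit}).

For the lower bound, take any discrete $m$ and put
\[
\bar v=\int\xi'\,dm,\qquad \alpha=\sum_{1\leq l<k}m_l(v_{l+1}-v_l)=v_k-\bar v\geq0.
\]
For $X=Y$, the recursion (\ref{rec}) is explicit. We have $T(Y)=h+\alpha/2$ and, under the corresponding $\te$, the variable $Y$ is Gaussian with mean $h+\alpha$ and variance $v_k$. By (\ref{derT}), $T(Y+s\ell(Y))$ is convex in $s$, with derivative $\te\ell(Y)$ at $s=0$. Therefore,
\[
T(Y+\ell(Y))\geq T(Y)+\te\ell(Y)\geq h+\frac\alpha2+e^{-2h+2\bar v}-e^{-4h+8a^2}.
\]
Substituting this into (\ref{P2}), we get
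\[
p\bigl(\PP(m,\vb,h)-h+\log2\bigr)\geq\frac p2\int V\,dm+\frac\lambda4e^{2\bar v}-\frac{\lambda^2e^{8a^2}}{16p}.
\]
By (\ref{Vpure}) and Jensen's inequality, the first two terms on the right add up to at least $r(a,\bar v)\geq R(a)$. The last term does not depend on $m$, so (\ref{limit}) follows.

The function $r$ is strictly convex in $v$. Its derivative in $v$ tends to $-\infty$ at $v=0$ and is positive at $v=a^2$. Hence the minimizer is interior, depends smoothly on $a$, and solves $\log(a^2/v)=\lambda e^{2v}$. At this point,
\[
R''(a)=r_{aa}-\frac{r_{av}^2}{r_{vv}}
=1+\frac v{a^2}\Bigl(1-\frac2{1+2v\lambda e^{2v}}\Bigr).
\]
By the definition of $K_p$, the function $R_p(a)-K_pa^2/2$ is concave in $a>0$. Passing to the limit along a subsequence, we obtain $\liminf_pK_p\geq R''(a)$ for all $a,\lambda>0$.

Given $\eps>0$, choose $v=\eps^{-2}$, $\lambda=\eps e^{-2v}$ and $a^2=ve^\eps$. This $v$ is the minimizer, and so
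\[
\liminf_{p\to\infty}K_p\geq1+e^{-\eps}\,\frac{2-\eps}{2+\eps}.
\]
Letting $\eps\downarrow0$ completes the proof of Theorem \ref{Th2}.
\qed

These examples match the upper bounds only as $p\to\infty$. They do not determine $C_p$ or $K_p$ for a fixed $p$, and we do not know whether $K_p\leq2$ for every $p$. We also do not know whether the correction in (\ref{Cp}) remains valid in the setting of Theorem \ref{Th3} when all interactions involve at most $p$ spins.

\end{document}
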